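# A Sharp Entropy Threshold for Learning *Dynamical* Directed Acyclic Graphs with Unequal Noise Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much prior knowledge is needed to learn the Directed Acyclic Graph (DAG) of a Gaussian Linear Dynamical System (LDS) from passive data. We do not assume equal noise spectra, time precedence or faithfulness. The learner knows only a class $\mathcal F$ that contains the noise spectra and the squared gains of the edges. Every edge has a signal-to-noise ratio that varies with frequency, and the noise powers carry an unobserved random perturbation. We prove that the directed graph is learnable for *every* class whose metric entropy at scale $\eta$ is $o(\log^2(1/\eta))$. This threshold is sharp: for every $\gamma>0$, some class of entropy asymptotically at most $\gamma\log^2(1/\eta)$ defeats all estimators, even with unlimited data. The usual conditioning and mixing assumptions by themselves give entropy $O(\log^2(1/\eta))$. For a class with $d$ parameters and a network of $p$ nodes, $O(\log p)+(2/\delta)^{O(d)}$ samples of one trajectory recover each parent set with probability $1-\delta$. Both the logarithm and the linear growth of the exponent are necessary. The proof uses the polynomial method from Kakeya theory.

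## 1 Introduction

In neuroscience, climate science and finance, one records interacting time series and wants to know which drives which. When the interactions are linear, time-invariant and free of cycles, their graph is called a *dynamical* DAG, or **DDAG** (Veedu, Deka and Salapaka, 2024). Under Gaussian excitation, all the information in the data lies in the power spectral density matrix (PSDM). The PSDM does not determine the directions, since a Cholesky factorization at each frequency yields a DDAG for every ordering of the nodes.

There are two standard remedies. One assumes that causes precede effects in the record. The other assumes that all noise sources have the same power spectral density (PSD). An unknown sensor delay destroys the first, and an unknown sensor gain destroys the second. Veedu et al. (2024) prove sample complexity bounds under the second assumption. They call it restrictive, and observe that some restriction is unavoidable.

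We ask which restrictions suffice. Suppose that we know only a set containing the noise spectra and the squared gains, for instance that every block has order at most $d$. Such knowledge says nothing about direction, and both orientations of an edge may fit the same PSDM exactly. We show that the *size* of the set is nevertheless enough to guarantee recovery, and we find the critical size.

### 1.1 Related Work

**Static DAG Learning:** Gaussian DAGs are identifiable when the noise variances are equal (Peters and Bühlmann, 2014). Finite-sample theory under equal or suitably ordered variances is developed by Ghoshal and Honorio (2018), Chen et al. (2019), Gao et al. (2022), Daskalakis et al. (2025) and Shin et al. (2026). Non-Gaussian noise also gives identifiability (Shimizu et al., 2006). Our argument draws on the independence of causal mechanisms (Janzing and Schölkopf, 2010) and on the invariance of causal regressions (Peters et al., 2016), although we observe only one environment. Dhir et al. (2024) orient a pair of variables using priors on entire mechanisms. Our mechanisms are worst-case, and only one scalar per node is random, as in smoothed analysis (Spielman and Teng, 2004).

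**LDS Learning:** Doddi et al. (2022) learn undirected topologies under colored noise. Directions have been obtained from minimum-phase factorization (Hayden et al., 2013) and from equal noise (Dallakyan, 2023; Veedu et al., 2024). Seyedi HasanAbadi et al. (2026) study the ambiguity that equal noise leaves in structural autoregressions. Reiter et al. (2024) generically identify the Markov equivalence class from the PSDM. Hua et al. (2003) identify irreducible finite impulse response channels from exact second-order statistics when the input spectra are distinct. The spectral independence criterion (Shajarisales et al., 2015) orients a noiseless pair under a random filter. Besserve et al. (2022) list noise and higher dimensions among its open extensions.

**Contribution:** Let $\mathcal E(\eta)$ be the metric entropy of $\mathcal F$. From $T\ge A\log p$ samples, our estimator satisfies

$$\mathbb P\big(\widehat{pa}(j)\ne pa(j)\big)\le A\exp\Big(-\frac{c\log^2T}{\mathcal E(1/T)+\log T}\Big)$$

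at every node $j$ of every admissible system (Theorem 4.2). Together with the lower bounds of Theorem 5.1, this gives three results.

1. Entropy $o(\log^2(1/\eta))$ guarantees that the directions can be learned. No bound of the form $\gamma\log^2(1/\eta)$ does.
2. For rational systems of order $d$, the sample complexity at a small error probability $\delta$ per node is $\Theta(\log p)+\delta^{-\Theta(d)}$. Recovering all parent sets at once takes $p^{\Theta(d)}$ samples.
3. A single rule recovers from the PSDM every rational DDAG with frequency-dependent edges, of any order, for almost all noise powers.

We know of no earlier result that derives causal direction from the size of the model class alone. The main tool, Lemma 3.3, is a variant of the "planiness" of Katz, Łaba and Tao (2000) and of the box estimate of Guth (2010). We prove it directly by the polynomial method of Dvir (2009), because we need explicit dependence on the dimension.

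Section 2 gives the model and Section 3 the algorithm. Sections 4 and 5 contain the upper and lower bounds. Longer proofs are in the supplementary material.

*Notations:* $\Omega$ is the frequency circle and $\int$ is the average over it. The norms $\|g\|_{L^2}$ and $\|g\|_\infty$ are taken over $\Omega$, and $\|\cdot\|$ is the Euclidean or spectral norm. $\Phi_{CU}$ is the submatrix with rows $C$ and columns $U$. The letters $A$ and $c$ denote positive constants, possibly different at each occurrence, that depend only on the parameters $q,\beta,M,\rho,\kappa$ below.

## 2 System model of DDAG

**DDAG terminology:** $G$ is a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $pa(j)$ and child sets $ch(j)$. The *family* of $j$ is $\{j\}\cup pa(j)$. The *Markov blanket* $mb(j)$ consists of the other nodes that lie in a common family with $j$.

**LDS model excited by unequal noise:** The states obey

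$$x_j(t)=\sum_{k\in pa(j)}(h_{jk}\star x_k)(t)+e_j(t),\qquad t\in\mathbb Z .$$

The filters $h_{jk}$ are real, summable and possibly two-sided, with transfer functions $H_{jk}(\omega)$. The $e_j$ are independent, centered, stationary Gaussian processes. The PSD of $e_j$ is $\alpha_j\sigma_j(\omega)$, with a continuous positive *shape* $\sigma_j$ and a scalar *level* $\alpha_j$. With $R(t)=\mathbb E[x(t)x(0)^{\top}]$, the PSDM is

$$\Phi(\omega)=\sum_tR(t)e^{-\mathrm i\omega t}=B\,\mathrm{diag}(\alpha_j\sigma_j)\,B^*,\qquad B=(\mathbf I-H)^{-1}.\tag{1}$$

By acyclicity, $B_{kj}=0$ unless $k=j$ or $k$ is a descendant of $j$, and all principal minors of $B$ equal one. The signal-to-noise ratio of the edge $k\to j$ is $S_{jk}=|H_{jk}|^2\sigma_k/\sigma_j$.

**Assumption 2.1.** For all $\alpha\in[1,2]^p$, we have $M^{-1}\mathbf I\preceq\Phi(\omega)\preceq M\mathbf I$ and $\|R(t)\|\le M\rho^{-|t|}$, where $\rho>1$.

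**Assumption 2.2.** Every edge satisfies $\|S_{jk}-\int S_{jk}\|_{L^2}\ge\beta>0$.

**Assumption 2.3.** After $(H,\sigma)$ is fixed, the levels are drawn independently from densities on $[1,2]$ bounded by $\kappa$. They are drawn once and are not revealed.

Assumption 2.1 consists of the conditioning and decay hypotheses of Veedu et al. (2024). Assumption 2.2 excludes edges that behave like static ones. Assumption 2.3 excludes finely tuned noise powers, and allows very small perturbations when $\kappa$ is large. Neither of the last two can be dropped (Remark 5.2).

**Definition 2.4.** Let $\mathcal F$ be a set of real functions on $\Omega$. The family $\mathcal H_{p,q}(\mathcal F)$ consists of the systems $(H,\sigma)$ that satisfy Assumptions 2.1 and 2.2, have at most $q$ parents and $q$ children per node, and have $\sigma_j\in\mathcal F$ for every node and $|H_{jk}|^2\in\mathcal F$ for every edge. Let $\mathcal E(\eta)$ be the logarithm of the least number of $\|\cdot\|_\infty$-balls of radius $\eta$ that cover $\mathcal F$. Put

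$$d_T=1+\frac{\mathcal E(1/T)}{\log T},\qquad \gamma(\mathcal F)=\limsup_{\eta\to0}\frac{\mathcal E(\eta)}{\log^2(1/\eta)} .$$

The learner knows $\mathcal F,q,\beta,M,\rho$. The bound on children loses nothing, since the assumptions already allow at most $M^4/\beta^2$ of them (Section S1).

**Remark 2.5.** Suppose that $x_j$ is recorded through an unknown invertible filter $L_j$. The record is an LDS with transfer functions $L_jH_{jk}/L_k$ and shapes $|L_j|^2\sigma_j$. It has the same graph and the same $S_{jk}$. Unknown gains, sensor dynamics and clock offsets are therefore covered whenever the recorded system belongs to the family.

**Sampling Strategy for LDS states:** Under *restart and record*, we observe $n$ trajectories of length $N$, independent given $\alpha$. *Continuous sampling* is the case $n=1$. In both cases $T=nN$. Probabilities are over the levels and the data.

## 3 Reconstructing DDAGs from PSDM

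Fix a node $j$ and a set $C\not\ni j$ with $|C|\le q$. Define the Wiener filter, the conditional PSD (CPSD) and the *shares* by

$$W=\Phi_{jC}\Phi_{CC}^{-1},\qquad f(j,C,\omega)=\Phi_{jj}-W\Phi_{Cj},\qquad b_k=\frac{|W_k|^2}{f}\quad(k\in C).$$

We pad $W$ with zeros outside $C$. Let $\mathbf r$ be the row with entry $1$ at $j$ and $-W_k$ at $k\ne j$, so that $f=\mathbf r\Phi\mathbf r^*$. Let $\mathbf r_j$ be row $j$ of $\mathbf I-H$. From (1),

$$\Phi\mathbf r_j^*=\alpha_j\sigma_jB_{\cdot j},\qquad K:=\Phi^{-1}=\sum_j\frac{\mathbf r_j^*\mathbf r_j}{\alpha_j\sigma_j}.\tag{2}$$

Thus row $k$ of $K$ is supported on $\{k\}\cup mb(k)$, and

$$K_{kk}=\frac1{\alpha_k\sigma_k}+\sum_{j\in ch(k)}\frac{|H_{jk}|^2}{\alpha_j\sigma_j}.\tag{3}$$

For $C=pa(j)$, equation (2) gives $\mathbf r=\mathbf r_j$ and $f=\alpha_j\sigma_j$. The share $b_k$ is then the $j$th summand in (3).

The method comes from imagining a change of $\alpha_j$. If $k$ is a parent of $j$, then $K_{kk}$ moves along a straight line whose direction is the true share. That share is therefore tangent to the set of possible functions $K_{kk}$. If $C$ contains descendants of $j$, then for some descendant $k$ the function $K_{kk}$ stays fixed, while $b_k$ traces a curve that lies in no low-dimensional subspace. A test of tangency separates the two cases at most values of $\alpha_j$, so one value suffices.

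Call a function on $\Omega$ *tame* if it extends analytically to a strip $|\mathrm{Im}\,\omega|<c$ and is bounded there by $A$.

**Lemma 3.1.** For every system in $\mathcal H_{p,q}(\mathcal F)$ and every $\alpha\in[1,2]^p$:

(a) $f,\sigma_j,\alpha_j\sigma_j\in[1/M,M]$ and $\|\mathbf r\|,\|B\|\le M$. On every edge, $S_{jk}\le M^2$ and $\|H_{jk}\|_{L^2}\ge h_0:=\beta/M^2$.

(b) The shapes and the entries of $H$, $B$, $\Phi$ and $\Phi_{UU}^{-1}$, for $U\subseteq V$, are tame.

(c) If $g_1,g_2,g_3$ are tame and $\|g_i\|_\infty\ge\epsilon$, where $0<\epsilon\le1$, then $\|g_1g_2g_3\|_\infty\ge c\epsilon^A$.

The proof is in Section S1.

### 3.1 CPSD and Upstream Sets

Call $C$ *upstream* for $j$ if $\sup_\omega\|B_{Cj}\|\le c_0:=h_0^2/(64M^3)$, and *downstream* otherwise. The set $pa(j)$ is upstream. Among upstream sets, the CPSD finds the parents.

**Lemma 3.2.** If $C$ is upstream and $\int f(j,C,\cdot)\le\int\alpha_j\sigma_j+h_0^2/(32M)$, then $\|W_k-H_{jk}\|_{L^2}\le h_0/4$ for all $k$.

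*Proof.* Expand $f$ around $\mathbf r_j$. By (2) and $H_{j\cdot}B_{\cdot j}=0$,

$$f=\alpha_j\sigma_j\big(1-2\,\mathrm{Re}\,WB_{\cdot j}\big)+(W-H_{j\cdot})\Phi(W-H_{j\cdot})^*\ge\alpha_j\sigma_j-2M^2c_0+\frac{\|W-H_{j\cdot}\|^2}M .$$

Integrating gives $\int\|W-H_{j\cdot}\|^2\le h_0^2/16$. ∎

### 3.2 Rejecting Downstream Sets

The class $\mathcal F$ has no smooth structure, so tangency must be defined by counting. The next lemma assigns a normal vector to each point of an arbitrary finite set.

**Lemma 3.3.** Let $Y\subset\mathbb R^m$ be finite and nonempty, let $D=\lceil m|Y|^{1/m}\rceil$, and let $\epsilon>0$. There are unit vectors $\nu(y)$, $y\in Y$, such that for all $x_0,g\in\mathbb R^m$ and $\tau>0$ the set

$$\big\{t\in\mathbb R:\ \text{some }y\in Y\text{ has }\|x_0+tg-y\|\le\epsilon\text{ and }|\langle\nu(y),g\rangle|>\tau\big\}$$

has Lebesgue measure at most $30\sqrt m\,D^4\epsilon/\tau$.

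The proof is in Section S2. We apply the lemma to functions sampled at $m$ frequencies. Given $m\ge1$ and $0<\tau<1$, put $\zeta=\tau^{1/(6m)}$ and $w=\lceil4\pi/\zeta\rceil$. Divide $wm$ equally spaced frequencies into $w$ *windows* of $m$ consecutive points. Write $g|_I\in\mathbb R^m$ for the restriction of $g$ to a window $I$.

**Lemma 3.4.** Let $C$ be downstream for $j$. For each $k\in C\setminus pa(j)$ and each window $I$, let $\nu_{k,I}\in\mathbb R^m$ be a unit vector that depends measurably on $(\alpha_l)_{l\ne j}$ only. With probability at least $1-A\tau^{c/m}$, some such $k$ and $I$ satisfy $|\langle\nu_{k,I},b_k|_I\rangle|>2\tau$.

The proof is in Section S3.

**Identification of the parents:** Set $\eta=T^{-1/3}$ and $\tau=T^{-1/6}$. Let $Y$ be a smallest $\eta$-net, in $\|\cdot\|_\infty$, of all functions $K_{kk}$ that arise in the family. By (3) and Lemma 3.1(a), $K_{kk}$ is an $A$-Lipschitz function of at most $2q+1$ members of $\mathcal F$ and $q+1$ levels. Hence $\log|Y|\le Ad_T\log T$ for $T\ge A$. Put

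$$m=1+\lceil100\log|Y|/\log T\rceil\le Ad_T .$$

For each window $I$, apply Lemma 3.3 to $Y|_I$ with $\epsilon=3\eta\sqrt m$, and call the resulting vectors $\nu_I(y)$. They do not depend on the data.

> **Algorithm 1: Reconstruction algorithm**
>
> **Input:** estimates $\widehat K,\widehat W,\widehat f,\widehat b$. **Output:** $\widehat G$.
>
> For each node $j$:
> 1. Let $\widehat N=\{k\ne j:\|\widehat K_{jk}\|_{L^2}>\eta\}$.
> 2. Accept a set $C\subseteq\widehat N$ with $|C|\le q$ if $|\langle\nu_I(y),\widehat b_k|_I\rangle|\le\tau$ for all $k\in C$, all windows $I$, and all $y\in Y$ with $\|y-\widehat K_{kk}\|_\infty\le2\eta$.
> 3. Let $C^*$ minimize $\int\widehat f(j,C,\cdot)$ over the accepted sets. The empty set is always accepted.
> 4. Using the filter of $C^*$, return $\widehat{pa}(j)=\{k\in C^*:\|\widehat W_k\|_{L^2}\ge h_0/2\}$.

Let $\mathcal A_j$ be the event that the following estimates have error at most $\eta$ in $\|\cdot\|_\infty$: $\widehat K_{jk}$ for all $k$; $\widehat K_{kk}$ for $k\in mb(j)$; and $\widehat W_k,\widehat f,\widehat b_k$ for all $C\subseteq mb(j)$ with $|C|\le q$.

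**Lemma 3.5.** $\mathbb P\big(\mathcal A_j\text{ holds and }\widehat{pa}(j)\ne pa(j)\big)\le AT^{-c/d_T}$.

The proof is in Section S4. The algorithm builds no topological ordering, so an error at one node does not spread to others.

## 4 Finite Sample Analysis of Reconstructing DDAGs

### 4.1 Non-Asymptotic Estimation Error

Let $\widehat R(t)$ be the average of $x(s+t)x(s)^\top$ over the $n(N-|t|)$ available pairs, and put $\widehat\Phi^{(L)}=\sum_{|t|\le L}\widehat R(t)e^{-\mathrm i\omega t}$. We estimate in two stages, and only the first involves $p$.

First, let $h_1=h_0/(4qM^2)$, and fix a constant $L_0$ with $M\sum_{|t|>L_0}\rho^{-|t|}\le h_1/2$. Join $k$ and $l$ in an undirected graph $\widehat\Gamma$ if $\|\widehat\Phi^{(L_0)}_{kl}\|_{L^2}\ge2h_1$. Let $U_k$ be the ball of radius $q$ about $k$ in $\widehat\Gamma$.

Second, let $\widehat\Phi=\widehat\Phi^{(L)}$ with $L=\lceil\log T/\log\rho\rceil$. Take row $k$ of $\widehat K$ to be row $k$ of $(\widehat\Phi_{U_kU_k})^{-1}$, padded with zeros. Obtain $\widehat W,\widehat f,\widehat b$ by substituting $\widehat\Phi$ for $\Phi$. Undefined quantities are set to zero.

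**Lemma 4.1.** If $T\ge A\log p$ and $N\ge A\log T$, then $\mathbb P(\mathcal A_j\mid\alpha)\ge1-A/T$ for all $j$ and $\alpha$.

The proof is in Section S5. Under continuous sampling, the condition on $N$ holds for all large $T$.

### 4.2 Sample Complexity Bounds: Upper Bound

**Theorem 4.2.** Let $\mathcal F$ be any class and let Assumption 2.3 hold. If $T\ge A\log p$ and $N\ge A\log T$, then for every system in $\mathcal H_{p,q}(\mathcal F)$ and every node $j$, Algorithm 1 satisfies

$$\mathbb P\big(\widehat{pa}(j)\ne pa(j)\big)\le AT^{-c/d_T}=A\exp\Big(-\frac{c\log^2T}{\mathcal E(1/T)+\log T}\Big).$$

The constants do not depend on $\mathcal F$ or $p$.

*Proof.* Add the bounds of Lemmas 3.5 and 4.1, and use $d_T\ge1$. ∎

Let $\mathcal F_{\rm all}$ be the set of all shapes and squared gains that occur in systems satisfying Assumptions 2.1 and 2.2 and the degree bound. This class represents no prior knowledge. For $d\ge1$, let $\mathcal F_d\subseteq\mathcal F_{\rm all}$ consist of the ratios of polynomials of degree at most $d$ in $\cos\omega$.

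**Lemma 4.3.** For $\eta\le1$, the class $\mathcal F_{\rm all}$ has $\mathcal E(\eta)\le A\log^2(2/\eta)$, and $\mathcal F_d$ has $\mathcal E(\eta)\le Ad\log(2d/\eta)$.

The proof is in Section S6.

**Corollary 4.4.** Under the conditions of Theorem 4.2:

(a) As $T\to\infty$, the worst-case error probability per node has upper limit at most $Ae^{-c/\gamma(\mathcal F)}$. It tends to zero if $\gamma(\mathcal F)=0$.

(b) Suppose that $\mathcal F=\mathcal F_d$, or that $\mathcal E(\eta)\le d\log(2d/\eta)$. Then $T\ge A\log p+(2/\delta)^{Ad}$ samples give error probability at most $\delta$ per node, and $T\ge(2p/\delta)^{Ad}$ samples give $\mathbb P(\widehat G\ne G)\le\delta$.

(c) There is a single map from PSDMs to graphs with the following property. For every acyclic system with rational filters and shapes and with nonconstant $S_{jk}$ on all edges, it returns $G$ for almost every $\alpha\in(0,\infty)^p$.

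*Proof.* Part (a) is immediate. In (b) we have $d_T\le Ad$, and the last claim is a union bound.

For (c), first fix $d,q,\beta,M,\rho$ and take uniform levels. Run Algorithm 1 on the exact PSDM along a sequence of values of $T$ for which the bounds of Lemma 3.5 are summable. By Borel–Cantelli, the outputs are eventually $G$ for almost every $\alpha\in[1,2]^p$. Call the eventual output $G_i$ when $d=q=M=1/\beta=1/(\rho-1)=i$. Every system in (c) belongs to the $i$th family for all large $i$, so $G_i$ is eventually $G$ almost surely. Finally, rescale the shapes to cover $(0,\infty)^p$ by countably many boxes. ∎

Part (a) is not confined to parametric classes. Functions whose Fourier coefficients are bounded by a fixed multiple of $e^{-|t|^{a}}$, with $a>1$, form a class of entropy $O(\log^{1+1/a}(1/\eta))$.

## 5 Sample Complexity Bounds: Lower Bound

Let the levels be uniform on $[1,2]$, and define

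$$\mathfrak R_T(\mathcal F)=\inf_{\widehat G}\ \sup_{\mathcal H_{p,q}(\mathcal F)}\ \max_j\ \mathbb P\big(\widehat{pa}(j)\ne pa(j)\big).$$

**Theorem 5.1.** There are absolute constants $\beta_0,M_0>0$ such that the following holds, with absolute $A$ and $c$, for $q\ge1$, $\beta\le\beta_0$, $M\ge M_0$, $1<\rho\le e$ and either sampling strategy.

(a) For each $0<\gamma\le1/4$ there is a class with $\gamma(\mathcal F)\le\gamma$ and $\mathfrak R_T(\mathcal F)\ge e^{-1/\gamma}/12$ for all $T$.

(b) For $d\ge2$, we have $\mathfrak R_T(\mathcal F_d)\ge cT^{-4/d}$. Achieving $\mathbb P(\widehat G=G)\ge1/2$ throughout $\mathcal H_{p,q}(\mathcal F_d)$ requires $T\ge(cp)^{d/4}$.

(c) For $d\ge2$ and $p\ge3$, we have $\mathfrak R_T(\mathcal F_d)\ge1-AT/\log(p-1)$.

The proof is in Section S7. Part (a) matches Corollary 4.4(a), including the form $e^{-\Theta(1/\gamma)}$ of the limiting error. It also shows that $\mathcal F_{\rm all}$ is not learnable. Parts (b) and (c) match Corollary 4.4(b) up to constants, including a constant factor in the exponent.

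**Remark 5.2.** The construction also shows that Assumptions 2.2 and 2.3 are needed. If the levels are chosen adversarially, a class of three functions contains two opposite orientations with the same PSDM. If constant $S_{jk}$ is allowed, a bounded class of constants has error bounded away from zero for all $T$.

## Conclusion

When the edges are frequency-dependent and the noise powers are not finely tuned, the equal PSD assumption can be replaced by any prior knowledge that reduces the entropy of the model class to $o(\log^2(1/\eta))$. A trajectory of logarithmic length then recovers all but a small fraction of the parent sets. The threshold is sharp as a condition on entropy, although a particular large class may be learnable for other reasons. The results are information-theoretic. The constants are large, and the exact constant in the exponent $\Theta(d)$ and a practical algorithm remain open.

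---

# Supplementary Material

## S1 Proof of Lemma 3.1

(a) We have $1/M\le\|\mathbf r\|^2/M\le f\le\Phi_{jj}\le M$. Taking $C=pa(j)$ bounds $\alpha_j\sigma_j$, and taking $\alpha_j=1$ bounds $\sigma_j$. Then (1) gives $BB^*\preceq M\Phi\preceq M^2\mathbf I$.

With all levels equal to one, (3) gives $\sum_{j\in ch(k)}S_{jk}\le\sigma_kK_{kk}\le M^2$. Hence $\int S_{jk}\ge M^{-2}\int S_{jk}^2\ge\beta^2/M^2$. This bounds the number of children by $M^4/\beta^2$. It also gives $\int|H_{jk}|^2\ge M^{-2}\int S_{jk}\ge h_0^2$.

(b) For $|y|<c$,

$$\|\Phi(\omega+\mathrm iy)-\Phi(\omega)\|\le M\sum_t\rho^{-|t|}(e^{|ty|}-1)\le\frac1{2M}.$$

So every $\Phi_{UU}^{-1}$ is analytic on this strip, with norm at most $2M$. Tameness is preserved by a bounded number of sums, products, derivatives and conjugations, since $\bar g$ extends as $\overline{g(\bar z)}$. Hence $W$, $f$ and $1/f$ are tame, the last being an entry of an inverse submatrix. Taking $C=pa(j)$ handles $H$ and $\sigma_j^{\pm1}$, and (2) handles $B$.

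(c) Divide a nonzero tame function $g$ by a constant so that $|g|\le1$ on a closed strip $|\mathrm{Im}\,\omega|\le2y_1$. By Jensen's formula, $J(y)=\int\log|g(\cdot+\mathrm iy)|$ is convex. It is also nonpositive, so $J(y_1)\le J(0)/2$.

Modulo $2\pi$, the strip $|\mathrm{Im}\,\omega|\le y_1$ is an annulus. Its Poisson kernel at real points is bounded below by a positive constant. Since $\log|g|$ is subharmonic and nonpositive,

$$\log\|g\|_\infty\le c\,\big(J(y_1)+J(-y_1)\big)\le cJ(0)/2 .$$

Thus $\int\log|g|\ge A\log\|g\|_\infty$. Add this inequality for the three normalized functions, and use $\log\|g_1g_2g_3\|_\infty\ge\int\log|g_1g_2g_3|$. ∎

## S2 Proof of Lemma 3.3

The statement is unchanged if $Y,x_0,g,\epsilon,\tau$ are scaled by a common factor, so assume $\epsilon=D^{-1/2}$. Since $\binom{D+m}m\ge(1+D/m)^m>|Y|$, some nonzero real polynomial $P$ of degree at most $D$ vanishes on $Y$. Write $P_x=P(x+\cdot)$.

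On polynomials $Q=\sum_{\mathbf a}Q_{\mathbf a}z^{\mathbf a}$ of degree at most $D$, use the Hilbert norm $\|Q\|^2=\sum_{\mathbf a}\mathbf a!\,Q_{\mathbf a}^2$. Then

$$\sum_{i=1}^m\|\partial_iQ\|^2=\sum_{\mathbf a}|\mathbf a|\,\mathbf a!\,Q_{\mathbf a}^2 .\tag{4}$$

By (4) and Cauchy–Schwarz, the directional derivative $\partial_u$ has operator norm at most $\sqrt D\|u\|$. Translation by $u$ is $\exp(\partial_u)$, so it has norm at most $e$ when $\|u\|\le\epsilon$.

For $y\in Y$, the polynomial $P_y$ has no constant term. By (4), the Gram matrix $(\langle\partial_iP_y,\partial_lP_y\rangle)_{i,l}$ has trace at least $\|P_y\|^2$. Let $\nu(y)$ be a unit eigenvector for its largest eigenvalue. For every $g$,

$$\|\partial_gP_y\|\ge|\langle\nu(y),g\rangle|\,\|P_y\|/\sqrt m .$$

Put $J(t)=P_{x_0+tg}$, so that $J'(t)=\partial_gP_{x_0+tg}$. If $t$ lies in the set of the lemma, the translation bound gives

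$$\|J'(t)\|>\Lambda\|J(t)\|,\qquad\Lambda=\tau/(e^2\sqrt m).$$

The curve $J$ lies in a subspace of dimension at most $D+1$. Its coordinates in an orthonormal basis of that subspace are polynomials in $t$ of degree at most $D$. One of them, $\varphi$, must satisfy $|\varphi'(t)|>\Lambda|\varphi(t)|$. Since $\varphi'/\varphi$ is the sum of $1/(t-z)$ over the roots $z$, the point $t$ lies within $D/\Lambda$ of a root. The nonzero coordinates have at most $D(D+1)$ roots in total. The measure is therefore at most

$$2D^2(D+1)/\Lambda\le4e^2\sqrt m\,D^3/\tau\le30\sqrt m\,D^4\epsilon/\tau .\qquad∎$$

## S3 Proof of Lemma 3.4

**Two standard facts.** The first is a Remez-type inequality. Let $Z$ be a polynomial of degree at most $s$, and let $\|Z\|_1$ be the sum of the moduli of its coefficients. If $|Z|\le\theta$ on a subset of $[0,1]$ of measure $\lambda>0$, then

$$\|Z\|_1\le(4e/\lambda)^s\,\theta .\tag{5}$$

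Indeed, the closure of the subset contains points $a_0<\dots<a_s$ with $|a_i-a_l|\ge|i-l|\lambda/s$. Lagrange interpolation gives $\|Z\|_1\le\theta(2s/\lambda)^s\sum_i\frac1{i!(s-i)!}$, which implies (5).

Second, let $P$ be a complex polynomial of degree at most $2q$ in at most $q+1$ of the levels, with some coefficient of modulus at least $c$. Then

$$\mathbb P(|P|\le\epsilon)\le A\epsilon^{c}.\tag{6}$$

This follows by induction on the number of variables. Expand $P$ in its last variable. Outside an event of probability $A\epsilon^{c}$, some coefficient has modulus at least $\sqrt\epsilon$. Now apply (5) after shifting $[1,2]$ to $[0,1]$.

**Step 1: dependence on $\alpha_j$.** Put $a=\alpha_j-1$, $u=\sqrt{\sigma_j}\,B_{\cdot j}$ and $C'=C\cup\{j\}$. A superscript $\circ$ denotes evaluation at $a=0$, so that $\Phi=\Phi^\circ+a\,uu^*$. Block inversion gives $b_k=[\Phi_{C'C'}^{-1}]_{kk}-[\Phi_{CC}^{-1}]_{kk}$. By the Sherman–Morrison formula,

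$$b_k=b_k^\circ+\frac{a\,v_k}{1+a\ell}-\frac{a\,v_k'}{1+a\ell'},\qquad \ell=u_C^*(\Phi^\circ_{CC})^{-1}u_C,\qquad v_k=\big|[(\Phi^\circ_{CC})^{-1}u_C]_k\big|^2 .\tag{7}$$

Here $\ell'$ and $v'_k$ are defined in the same way with $C'$. These functions are tame and do not involve $\alpha_j$. Since $\Phi^\circ\succeq uu^*$, we have $0\le\ell,\ell'\le1$. Block inversion also gives $\ell'-\ell=|\mathbf r^\circ u|^2/f^\circ$.

**Step 2: some $v_k$ is not small.** We have $u_k=0$ for $k\in pa(j)$. By Cauchy–Schwarz,

$$\|u_C\|^2/M\le\ell\le\|u_C\|\Big(\sum_{k\in C\setminus pa(j)}v_k\Big)^{1/2}.$$

Since $C$ is downstream, some $k\in C\setminus pa(j)$ has $\|v_k\|_\infty\ge c_0^2/(qM^3)$. Fix the first such $k$.

**Step 3: $\ell'-\ell$ is rarely small.** Fix any frequency. By the Schur formula,

$$(\mathbf r^\circ B_{\cdot j})\det\Phi^\circ_{CC}=\det\big[\,\Phi^\circ_{C'C}\ \ B_{C'j}\,\big],$$

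where $j$ is listed last in $C'$. The right side is a polynomial of degree at most $|C|$ in $(\alpha_l)_{l\in C}$. Its homogeneous part of degree $|C|$ is

$$\det B_{C'C'}\ \overline{\det B_{CC}}\ \prod_{l\in C}\alpha_l\sigma_l=\prod_{l\in C}\alpha_l\sigma_l .$$

It thus has a coefficient at least $M^{-q}$, whatever the other levels are. By (6), $\|\ell'-\ell\|_\infty\ge\epsilon$ outside an event of probability $A\epsilon^c$.

**Step 4: $\ell$ is rarely close to a constant.** By the Cauchy–Binet formula,

$$\frac{\det\Phi_{CC}}{\prod_{l\in C}\sigma_l}=\sum_{|J|=|C|}|\det B_{CJ}|^2\,\frac{\prod_{l\in J}\alpha_l\sigma_l}{\prod_{l\in C}\sigma_l}=:F_0+\alpha_jF_1 .\tag{8}$$

The polynomials $F_0$ and $F_1$ are multi-affine in the other levels, and homogeneous of degrees $|C|$ and $|C|-1$. Since $\det\Phi_{CC}=(1+a\ell)\det\Phi_{CC}^\circ$, we have $\ell=F_1/(F_0+F_1)$. Also $F_0+F_1\le M^{2q}$.

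Let $\bar C=V\setminus C$. The identity $B(\mathbf I-H)=\mathbf I$ gives

$$\widetilde B:=B_{CC}^{-1}B_{C\bar C}=H_{C\bar C}(\mathbf I-H_{\bar C\bar C})^{-1}.$$

In (8), the monomial of $J=C$ has coefficient $1$. By Cramer's rule, for $i\in C$ and $l\in\bar C$, the monomial of $J=(C\setminus\{i\})\cup\{l\}$ has coefficient $\chi_{il}=|\widetilde B_{il}|^2\sigma_l/\sigma_i$.

We have $\|\widetilde B_{\cdot j}\|\ge\|B_{Cj}\|/M$. So there are $i\in C$ and a frequency $\omega_1$ with $\chi_{ij}(\omega_1)\ge c_1:=c_0^2/(qM^4)$. In particular, $i$ has a parent in $\bar C$. Let $l$ be the last such parent in a topological ordering. Then $\widetilde B_{il}=H_{il}$, so $\chi_{il}=S_{il}$. By Assumption 2.2, some $\omega_2$ satisfies $|S_{il}(\omega_2)-S_{il}(\omega_1)|\ge\beta$. None of these choices depends on the levels.

Consider

$$\Psi=F_1(\omega_1)F_0(\omega_2)-F_1(\omega_2)F_0(\omega_1),\qquad \Pi=\prod_{s\in C\setminus\{i\}}\alpha_s .$$

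The coefficient of $\Pi^2\alpha_i$ in $\Psi$ is $\Delta_1=\chi_{ij}(\omega_1)-\chi_{ij}(\omega_2)$. If $l=j$, then $|\Delta_1|\ge\beta$. If $l\ne j$, the coefficient of $\Pi^2\alpha_l$ is $\Delta_2=\chi_{ij}(\omega_1)S_{il}(\omega_2)-\chi_{ij}(\omega_2)S_{il}(\omega_1)$, and

$$|\Delta_2-\Delta_1S_{il}(\omega_1)|=\chi_{ij}(\omega_1)\,|S_{il}(\omega_2)-S_{il}(\omega_1)|\ge c_1\beta .$$

In both cases one of these coefficients has modulus at least $c$. Since $\Psi$ is homogeneous, freezing the levels outside $C\cup\{l\}$ does not change them. Now $|\ell(\omega_1)-\ell(\omega_2)|\ge M^{-4q}|\Psi|$. By (6), the derivative $\dot\ell=d\ell/d\omega$ satisfies $\|\dot\ell\|_\infty\ge\epsilon$ outside an event of probability $A\epsilon^c$.

**Step 5: a good window.** Apply Lemma 3.1(c) to $v_k$, $\ell'-\ell$ and $\dot\ell$. Outside an event of probability $A\epsilon^c$, all three have modulus at least $c\epsilon^A$ at a common frequency. Tame functions are $A$-Lipschitz, so we may choose $\epsilon=A\zeta^c$ and conclude as follows. Outside an event of probability $A\zeta^c$, determined by $(\alpha_l)_{l\ne j}$, there is an arc of length $\zeta$ on which

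$$v_k\ge\zeta,\qquad|\dot\ell|\ge\zeta,\qquad\min\ell'-\max\ell\ge\zeta .$$

This arc contains a window $I$. Write $\ell_s,\ell'_s$ for the values at its $s$th point. Consecutive points are $2\pi/(wm)\ge\zeta/(3m)$ apart, so $|\ell_s-\ell_t|\ge\zeta^2|s-t|/(3m)$.

**Step 6: leaving the hyperplane.** Fix such levels $(\alpha_l)_{l\ne j}$, and put $\nu=\nu_{k,I}$. By (7),

$$Z(a)=\langle\nu,b_k|_I\rangle\prod_{t=1}^m(1+a\ell_t)(1+a\ell'_t)$$

is a polynomial of degree at most $2m$. Choose $s$ with $|\nu_s|\ge m^{-1/2}$, and evaluate the reversed polynomial $x^{2m}Z(1/x)$ at $x=-\ell_s\in[-1,0]$. Only one term survives. Therefore

$$\|Z\|_1\ge|\nu_s|\,\zeta\prod_{t\ne s}|\ell_t-\ell_s|\prod_t|\ell'_t-\ell_s|\ge\frac{\zeta^{3m}(s-1)!\,(m-s)!}{\sqrt m\,(3m)^{m-1}}\ge\Big(\frac{\zeta^3}{30}\Big)^m .$$

The last step uses $(s-1)!(m-s)!\ge(m-1)!/2^{m-1}$ and $m!\ge(m/e)^m$.

If $|\langle\nu,b_k|_I\rangle|\le2\tau$, then $|Z(a)|\le2\tau\,4^m$. By (5), the set of such $a\in[0,1]$ has measure at most $A\zeta^{-3/2}\tau^{1/(2m)}=A\tau^{1/(4m)}$. The level $\alpha_j$ is independent of the others and has density at most $\kappa$. The total failure probability is thus at most $A\zeta^c+A\tau^{1/(4m)}\le A\tau^{c/m}$. ∎

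## S4 Proof of Lemma 3.5

We may assume that $T\ge A$ and $m\le\log T$, since otherwise the bound is trivial. Then $\sqrt m\,\eta\le\tau/2$. We work on $\mathcal A_j$, where $\widehat N\subseteq mb(j)$. The variable $t=1/\alpha_j\in[1/2,1]$ has density at most $4\kappa$. We bound three events.

*A parent is missing from $\widehat N$.* This forces $\|K_{jk}\|_{L^2}\le2\eta$ for some $k\in pa(j)$. By (2), $K_{jk}$ is affine in $t$ with slope $-H_{jk}/\sigma_j$, whose $L^2$ norm is at least $h_0/M$. Given the other levels, $t$ is confined to an interval of length $4\eta M/h_0$. The probability is at most $A\eta$.

*The set $pa(j)$ fails the test in step 2.* Fix $k\in pa(j)$, a window $I$ and the other levels. Put $g=(|H_{jk}|^2/\sigma_j)|_I$. By (3), $K_{kk}|_I=x_0+tg$ and $b_k|_I=tg$. Failure at $(k,I)$ yields a point $y\in Y$ with

$$\|x_0+tg-y|_I\|\le3\eta\sqrt m,\qquad|\langle\nu_I(y),g\rangle|>\tau/2 .$$

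Apply Lemma 3.3, where $D\le2mT^{1/100}$. Sum over the parents and over the $w\le14T^{1/36}$ windows. The probability is at most

$$A\,w\,m\,D^4\eta/\tau\le Am^5\,T^{1/36+1/25-1/6}\le AT^{-1/20}.$$

*A downstream set is accepted.* Fix a downstream $C\subseteq mb(j)$. For $k\in C\setminus pa(j)$, let $y_k$ be the first point of $Y$ within $\eta$ of $K_{kk}$. By (3), $y_k$ does not depend on $\alpha_j$. It lies within $2\eta$ of $\widehat K_{kk}$, so acceptance implies $|\langle\nu_I(y_k),b_k|_I\rangle|\le2\tau$ for all such $k$ and all $I$. By Lemma 3.4, this has probability at most $A\tau^{c/m}$. Since $|mb(j)|\le q+q^2$, there are at most $A$ sets $C$.

Outside these three events, $C^*$ is upstream and $\int f(j,C^*,\cdot)\le\int\alpha_j\sigma_j+2\eta$. Lemma 3.2 gives $\|\widehat W_k-H_{jk}\|_{L^2}\le h_0/4+\eta<h_0/2$ for all $k$. By Lemma 3.1(a), step 4 returns $pa(j)$. The claim follows from $m\le Ad_T$. ∎

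## S5 Proof of Lemma 4.1

Condition on $\alpha$. We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a centered Gaussian vector $z$ with covariance at most $M\mathbf I$, it states that

$$\mathbb P\big(|z^\top Qz-\mathbb Ez^\top Qz|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{M^2\|Q\|_F^2},\frac s{M\|Q\|}\Big\}\Big).$$

The stacked data form such a vector. For $|t|\le N/2$, the entry $\widehat R_{kl}(t)$ is an unbiased quadratic form with $\|Q\|\le2/T$ and $\|Q\|_F^2\le2/T$. Hence

$$\mathbb P\big(|\widehat R_{kl}(t)-R_{kl}(t)|>s\big)\le2e^{-cTs^2},\qquad0<s\le1.\tag{9}$$

With probability at least $1-Ap^2e^{-cT}\ge1-A/T$, every entry of $\widehat\Phi^{(L_0)}$ therefore has error at most $h_1$. Assume this.

We claim that every family is connected in $\widehat\Gamma$. Otherwise, split the family of some node $i$ into $C_1\ni i$ and $C_2\ne\emptyset$, with no edge of $\widehat\Gamma$ between them. Each entry of $\Phi_{C_1C_2}$ has $L^2$ norm at most $3h_1$. By (2), $\mathbf r_i\Phi_{\cdot C_2}=0$, so $\|H_{iC_2}\|\le M^2\|\Phi_{C_1C_2}\|_F$ at every frequency. Taking $L^2$ norms gives $h_0\le3qM^2h_1=3h_0/4$, a contradiction.

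It follows that $U_k\supseteq\{k\}\cup mb(k)$, which contains the support of row $k$ of $K$. That row therefore equals row $k$ of $\Phi_{U_kU_k}^{-1}$, padded with zeros.

The graph $\widehat\Gamma$ is contained in the graph $\Gamma$ that joins $k$ and $l$ when $\|\Phi_{kl}\|_{L^2}\ge h_1$. Since $\sum_l\|\Phi_{kl}\|_{L^2}^2\le M^2$, the degrees of $\Gamma$ are at most $M^2/h_1^2$. The estimates in $\mathcal A_j$ use only entries of $\widehat\Phi$ within the ball of radius $2q$ about $j$ in $\Gamma$. This ball has at most $A$ nodes and does not depend on the data.

Apply (9) there with $s=T^{-2/5}$. With probability at least $1-A/T$, these entries have uniform error at most $AT^{-2/5}\log T$, including the truncation bias $A/T$. The required quantities are $A$-Lipschitz functions of these entries near the truth, because the matrices have bounded size and eigenvalues in $[1/M,M]$. For $T\ge A$, their errors are at most $T^{-1/3}$. ∎

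## S6 Proof of Lemma 4.3

By Lemma 3.1(b), members of $\mathcal F_{\rm all}$ are tame, so their Fourier coefficients are at most $Ae^{-c|t|}$. Keep $A\log(2/\eta)$ coefficients and round each to accuracy $c\eta/\log(2/\eta)$. This gives the first bound.

Write a member of $\mathcal F_d$ in lowest terms as $P(u)/\prod_{i\le d}(1-\lambda_iu)$, where $u=\cos\omega$ and $\lambda_i\in\mathbb C$ may be zero. By tameness, its poles are at distance at least $c$ from $[-1,1]$. So $|\lambda_i|\le A$, and $|1-\lambda_iu|\ge c$ on $[-1,1]$. Rounding each $\lambda_i$ to accuracy $c\eta/d$ changes the function by at most $\eta/2$, and leaves $(Ad/\eta)^{2d}$ possible denominators.

For each denominator, the resulting functions lie in a ball of radius $A$ in a normed space of real dimension $2d+2$. That ball is covered by $(A/\eta)^{2d+2}$ balls of radius $\eta/2$. Take the real parts of their centers. ∎

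## S7 Proof of Theorem 5.1

**A reversible pair.** Let $\mu=(2+\cos\omega)/4$ and $\psi=1-\mu^2$. For a positive even function $g$, consider the system $1\to2$ with

$$H_{21}=\mu g,\qquad\sigma_1=\frac\mu{\psi g},\qquad\sigma_2=\mu g .$$

Its signal-to-noise ratio is the fixed nonconstant function $\mu^2/\psi$, which determines $\beta_0$. With $\xi=\alpha_2/\alpha_1-1$, equation (2) gives

$$K=\frac1{\alpha_2\mu}\begin{pmatrix}g(1+\xi\psi)&-\mu\\-\mu&1/g\end{pmatrix}.\tag{10}$$

Exchanging the two node labels therefore has the same effect on the law of the data as replacing $g$ by $1/(g(1+\xi\psi))$.

Fix $0<\epsilon\le1/32$. Take $g=g_\theta=\exp(\sum_{i\ge1}\theta_i\psi^i)$ with $|\theta_i|\le\epsilon^i$. The function $\exp(\sum_i\theta_iz^i)$ is bounded by $e$ on $|z|\le1/(2\epsilon)$, so its $i$th Taylor coefficient is at most $e(2\epsilon)^i$. Let $g_\theta^{(s)}$ be its Taylor polynomial of degree $s$, evaluated at $\psi$. Then

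$$\|g_\theta-g_\theta^{(s)}\|_\infty\le3(2\epsilon)^{s+1}.\tag{11}$$

On $|\mathrm{Im}\,\omega|\le1$ we have $0.1\le|\mu|\le0.9$ and $0.1\le|\psi|\le2$, and both $g_\theta$ and $g^{(s)}_\theta$ lie within $e/7<1/2$ of $1$. All these systems thus satisfy Assumption 2.1 with $\rho=e$ and an absolute $M_0$. Any further nodes are taken to be isolated, with shape $\mu/\psi$.

**Part (a).** Let $\mathcal F$ consist of the functions $\mu g_\theta$, $\mu/(\psi g_\theta)$ and $\mu^2g_\theta^2$. To cover it at scale $\eta$, it suffices to round the first $i_0=\lceil\log(A/\eta)/\log(1/\epsilon)\rceil$ coordinates of $\theta$ to accuracy $c\eta/i_0$. Hence $\gamma(\mathcal F)\le1/\log(1/\epsilon)$. Take $\epsilon=e^{-1/\gamma}$.

Draw the $\theta_i$ independently and uniformly from $[-\epsilon^i,\epsilon^i]$. Exchange the labels with probability $1/2$. This preserves the law of the levels. Condition on the levels of the cause and of the effect. With probability at least $\epsilon/4$, they satisfy $|\xi|\le\epsilon/4$.

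By (10), the exchange replaces $\theta_i$ by $\theta_i'=-\theta_i+(-\xi)^i/i$. When $|\xi|\le\epsilon/4$, the total variation distance between the laws of $\theta$ and $\theta'$ is at most $\sum_{i\ge1}4^{-i}/2=1/6$. The same bound holds for the laws of the data under the two orientations, for every $T$. The two orientations have different $pa(1)$. So every estimator errs at node 1 with average probability at least $(\epsilon/4)(5/12)\ge\epsilon/12$.

**Part (b).** Use $g_\theta^{(s)}$ with $s=\lfloor(d-2)/4\rfloor$. The shapes and the squared gain have degree at most $4s+2\le d$ in $\cos\omega$, and $s+1\ge d/8$.

Consider two centered Gaussian laws in dimension $2T$ whose covariances $\Sigma,\Sigma'$ have eigenvalues in $[1/M_0,M_0]$. Their Kullback–Leibler divergence is at most $AT\|\Sigma-\Sigma'\|^2$. Under either sampling strategy, $\|\Sigma-\Sigma'\|$ is at most the uniform distance between the PSDMs. By (11), truncation therefore changes the law of the data by a divergence of at most $AT(2\epsilon)^{2s+2}$.

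Take $\epsilon=cT^{-4/d}$ with $c$ small. By Pinsker's inequality, truncation changes the law by at most $1/12$ in total variation. When $|\xi|\le\epsilon/4$, the two orientations are then within distance $1/3$. The error is again at least $\epsilon/12$.

Now take $\lfloor p/2\rfloor$ independent copies of this random pair. The posterior of the orientations factorizes, so the average probability of recovering all of them is at most $(1-\epsilon/12)^{\lfloor p/2\rfloor}$. This is below $1/2$ unless $T\ge(cp)^{d/4}$.

**Part (c).** Give node 1 the shape $\mu$ and all other nodes the shape $\mu/\psi$. Give node 1 a single parent, chosen uniformly, with filter $\mu$. Given the levels, each of these $p-1$ laws has divergence at most $AT$ from the law with no edge. Fano's inequality gives an error of at least $1-(AT+\log2)/\log(p-1)$, which implies (c).

**Remark 5.2.** For $g=1$ and $\alpha_1=\alpha_2$, the matrix (10) is invariant under the exchange. This proves the first claim. For the second, repeat the proof of (a) with $\mu\equiv1/2$ and $\epsilon=1/32$. All shapes and gains are then constants, and the error is at least $1/384$ for every $T$. ∎
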